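# Mixing time and cutoff of a non-reversible chain on a cycle with a growing number of random edges

Claude

*Autonomous unpublished manuscript*

***Abstract*— On a cycle with $n$ nodes, every Markov chain with uniform stationary distribution needs order $n^2$ steps to mix. We add $k$ uniformly random edges with distinct endpoints, and run a lazy chain with fixed transition probabilities and a drift along the cycle. Assuming that $k\to\infty$ and $k\le n^{1-\delta}$ for a fixed $\delta>0$, we find the worst-case mixing time up to a factor $1+o(1)$, with high probability. Its order is $n(n^{1/(k+1)}-1)$, the leading constant comes from an explicit entropy, and there is cutoff. If $k$ is also at least a positive power of $n$, this chain is optimal up to a constant among all chains on the graph with uniform stationary distribution, and the reversible ones need the square of its mixing time, up to a constant.**

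## I. Introduction

A Markov Chain Monte Carlo sampler is useful only if it gets close to its target quickly. For a finite chain with transition matrix $P$ and stationary distribution $\pi$, this is measured by

$$t_{\rm mix}(\varepsilon)=\min\Big\{t:\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\varepsilon\Big\}.$$

A sequence of chains has *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1/4)\to1$ for every $\varepsilon\in(0,1)$. Throughout, $\pi$ is uniform, so reversibility means that $P$ is symmetric. The *connectivity graph* joins two states when a step between them is possible in at least one direction.

Gerencsér [1], [2] asked what can be gained by giving up reversibility while keeping the connectivity graph. He proved that on a cycle the order $n^2$ cannot be beaten. In [1] he then added one edge and saw in simulations that a clockwise drift helps. He proposed to view the cycle as a "highway" that carries the chain to the places where it mixes.

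This paper determines what the highway achieves when the number of added edges grows. Section II reviews earlier work, Section III states the result, and Sections IV–VII prove it.

## II. Earlier work on added edges

Non-reversible speedups go back to the lifted chains of [3], [4], which enlarge the state space. Without lifting, a drift and one suitably placed chord give mixing time of order $n^{3/2}$ [5]. The closest result to ours is that of Feng and Gerencsér [6], who obtained the exponent $(k+2)/(k+1)$ for a *fixed* number $k$ of random chords.

Less was known for growing $k$. For polynomially many random edges, in models close to ours, [7] leaves a considerable gap between the lower and upper bounds for non-reversible chains. Gerencsér and Hendrickx [8], [9] bound the spectral gap in related models. Without reversibility, such bounds do not determine the mixing time.

Cutoff at an *entropic time* is known for sparse random chains [10], and for graphs with a random matching added on all vertices [11]. We use this principle, together with the customary exploration and moment arguments. The three regimes below parallel those of random walks on Abelian groups [12]. Long paths delay the worst starting point in random graphs too [13]. The new task here is to compute the entropy of the crossing counts of a walk on a growing graph, and to show that this entropy becomes uniformity in position.

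## III. The speedup given by many edges

Choose $2k$ vertices of $\mathbb Z_n$ uniformly at random, and pair them by a uniform perfect matching. The pairs are the *chords*. Fix

$$p>q\ge0,\qquad \alpha>0,\qquad p+q+\alpha<1 .$$

The chain $P$ moves clockwise with probability $p$ and counterclockwise with probability $q$. At an endpoint of a chord it crosses the chord with probability $\alpha$. Otherwise it stays. This matrix is doubly stochastic. Put

$$v=p-q,\qquad \beta=\frac{\alpha}{2\alpha+v},\qquad h=-\beta\log\beta-(1-\beta)\log(1-\beta).$$

Let $B_{i,j}$ be the sum of independent ${\rm Bin}(i,1-\beta)$ and ${\rm Bin}(j,\beta)$ variables, and let $\mathsf e(i,j)$ be its Shannon entropy. Define

$$g(\lambda)=\mathbb E\,\mathsf e(Z,Z'),\qquad Z,Z'\text{ independent Poisson}(\lambda).$$

Since $\mathsf e$ is strictly increasing in both arguments, $g$ is continuous and strictly increasing. Direct expansion and the local limit theorem give

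$$g(\lambda)=2h\lambda+O(\lambda^2)\ \ (\lambda\to0),\qquad g(\lambda)=\tfrac12\log\big(4\pi e\beta(1-\beta)\lambda\big)+o(1)\ \ (\lambda\to\infty).\tag{1}$$

Let $\lambda_*$ be the unique solution of

$$k\,g(\lambda_*)+\tfrac12\log\lambda_*=\tfrac12\log n.\tag{2}$$

**Theorem 1.** *Fix $p,q,\alpha$ as above and $\delta>0$. Let $k\to\infty$ with $k\le n^{1-\delta}$. For every $\varepsilon\in(0,1)$, the ratio of $t_{\rm mix}(\varepsilon)$ to*

$$t_*=\frac nv\Big(\lambda_*+\frac{\log k}{2k}\Big)$$

*tends to $1$ in probability.*

By (1), $t_*\asymp n(n^{1/(k+1)}-1)$ in the whole range. More precisely,

$$t_*\sim\begin{cases}\dfrac{n^{(k+2)/(k+1)}}{4\pi e\,\beta(1-\beta)\,v}, & k\ll\log n,\\[3mm] \dfrac nv\,g^{-1}\Big(\dfrac1{2c}\Big), & k\sim c\log n,\\[3mm] \dfrac n{kv}\Big(\dfrac{\log (nk)}{4h}+\dfrac{\log k}2\Big), & k\gg\log n.\end{cases}$$

Thus logarithmically many chords already give linear mixing time.

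**Corollary 2.** *Suppose in addition that $k\ge n^\theta$ for a fixed $\theta>0$, and let $t_0=(n/k)\log n$. With high probability, $P$ has $t_{\rm mix}(1/4)\asymp t_0$. Moreover, every chain on this graph with uniform stationary distribution has $t_{\rm mix}(1/4)\ge ct_0$, and every reversible one has $t_{\rm mix}(1/4)\ge ct_0^2$.*

The idea behind (2) is the following. By time $t=\lambda n/v$, the chain has crossed each arc between consecutive endpoints $\lambda$ times on average. Up to a blur of order $\sqrt t$, its position depends on how often it crossed each arc, but not on the order. These counts have entropy about $kg(\lambda)$, and mixing occurs when this reaches $\log(n/\sqrt t)$. The second term of $t_*$ is the time needed to traverse the longest arc.

*Conventions.* Put $d=2k$ and $m=d\lambda_*$. We omit integer parts in step counts. Constants $c,C$ may depend on the fixed parameters. By passing to subsequences, we assume that $\lambda_*$ converges in $[0,\infty]$ and that each case distinction is the same for all $n$.

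From (1) and (2), $c\log n\le m\le n^{o(1)}$, and $m\asymp\log n$ when $k\ge\log n$. For fixed $\varepsilon\in(0,1)$,

$$k\,\big|g((1\pm\varepsilon)\lambda_*)-g(\lambda_*)\big|\ge c\min(m,k)\to\infty.\tag{3}$$

The letter $\sigma$ always denotes a number of order $\sqrt{md/n}$. It satisfies

$$\sigma\le n^{-\delta/3},\qquad kg(\lambda_*)=\log(d/\sigma)+O(1).\tag{4}$$

## IV. The chain of arcs

Label the endpoints clockwise by $\mathbb Z_d$, starting from a uniformly chosen one. *Arc* $j$ runs from endpoint $j$ to endpoint $j+1$ and has $L_j$ edges. The chords form a uniform matching $M$ of $\mathbb Z_d$, independent of the lengths. Let $H$ be the cubic multigraph on $\mathbb Z_d$ formed by the arcs and the chords. We also call a chord $\{e,Me\}$ a *junction*. Arcs $e-1$ and $Me-1$ enter it, and arcs $e$ and $Me$ leave it.

The vector $(L_j)$ is a uniform composition of $n$, and we construct it from independent variables. Let $\ell_j$ be independent exponentials of mean one, and let $\Lambda=\sum_j\ell_j$. Let $\mu$ be the largest number with $\sum_j\lceil\mu\ell_j\rceil=n$. The joint density of $\mu$ and $(\lceil\mu\ell_j\rceil)_j$ at $(u,(L_j)_j)$ is

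$$\sum_j\frac{L_j}{u^2}e^{-L_j/u}\prod_{i\ne j}\big(e^{-(L_i-1)/u}-e^{-L_i/u}\big)=\frac n{u^2}e^{-n/u}(e^{1/u}-1)^{d-1}.$$

This does not depend on the composition, so we may take $L_j=\lceil\mu\ell_j\rceil$. With high probability,

$$\Lambda\sim d,\qquad \mu\sim n/d,\qquad \sum_j\ell_j^2=O(d),\qquad \max_j\ell_j\sim\log d .$$

The *arc chain* $(A_i)$ passes from arc $j$ to arc $j+1$ with probability $1-\beta$. With probability $\beta$ it *switches* to arc $M(j+1)$. Its matrix $U$ is doubly stochastic and does not involve the lengths. Its trajectories, called *routes*, are non-backtracking walks in $H$. We write $\mathbb P_a$ for its law from arc $a$, and $p_u=e^{u(U-I)}$.

**Lemma 3.** *With high probability, $H$ has spectral gap at least $c$. For every $R\ge1$, the expected number of vertices whose ball of radius $R$ in $H$ contains a cycle is at most $C^R$.*

*Proof.* Fix a small $\eta>0$ and a size $s\le d/2$. At most $2(ed/\eta s)^{\eta s}$ sets of size $s$ have at most $\eta s$ boundary arcs, and there are none if $\eta s<2$. A given set has at most $\eta s$ boundary chords with probability at most $(e/\eta)^{\eta s}(s/d)^{(1-\eta)s/2}$. The product is at most $2(s/d)^{s/4}$, whose sum over $s$ tends to zero. Cheeger's inequality gives the first claim.

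Exploring a ball of radius $R$ reveals at most $C^R$ chords. Each lands within distance $2R$ of an explored vertex with probability at most $C^R/d$. If none does, the ball is a tree. The claim is trivial when $d\le C^R$. ∎

The Dirichlet form of $U$ dominates a constant multiple of that of $H$. Hence, for some $\gamma>0$, the matrix $p_u$ contracts mean-zero vectors by $e^{-\gamma u}$ in the Euclidean norm, and

$$|p_u(j,j')-1/d|\le e^{-\gamma u}.\tag{5}$$

In particular, any arc can be reached from any other in $O(\log d)$ steps. Integrating (5) over $[R/2,2R'+2]$ gives, for $R'\ge1$,

$$\sum_{R\le i\le R'}U^i(j,j')\le C\big(R'/d+e^{-\gamma R/2}\big).\tag{6}$$

Call a junction *exceptional* if a route can return to it within $R$ steps. By Lemma 3, we can let $R\to\infty$ so slowly that with high probability only $o(\min(m,k))$ junctions are exceptional. Except in Lemma 5, we now regard $M$ as fixed with these properties.

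Let $N_i(j)$ count the visits of $A_0,\dots,A_{i-1}$ to $j$, and let $T_i=\sum_jN_i(j)\ell_j$. By (6), $\mathbb E_a\sum_jN_i(j)^2\le C(i+i^2/d)$. Chebyshev's inequality over the lengths gives, uniformly in $a$,

$$T_i/i\to1\quad\text{in probability, for } i\asymp m.\tag{7}$$

## V. The entropy of a route

The *record* of a route after $i$ steps is $z_i=(N_i,A_i)$. The *weight* of a record $z=(N,j)$ is

$$w_a(z)=\mathbb P_a(z_{|N|}=z),\qquad |N|=\sum_{j'}N(j').$$

**Proposition 4.** *There is a sequence $\eta\to0$ for which the numbers*

$$e_a=\frac1m\sum_{m/2\le i\le2m}\mathbb P_a\Big(\big|\log w_a(z_i)+kg(i/d)\big|>\eta\min(m,k)\Big)$$

*have average tending to zero. If $\lambda_*\to0$, then $\max_ae_a\to0$.*

*Proof.* It suffices to treat each fixed $\eta>0$. Give each arc an independent sequence of Bernoulli$(\beta)$ variables, which decide whether its successive departures are switches. Define

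$$Q(N,N')=\Big[\prod_jx_j^{N'(j)}\Big]\ \prod_j\Big(\sum_{j'}U(j,j')x_{j'}\Big)^{N(j)},$$

where the brackets extract a coefficient. For $z=(N,j)$ put $Q(z)=Q(N,N-1_a+1_j)$.

The record $z$ can occur only if the first $N(j')$ decisions at each arc $j'$ produce the right numbers of arrivals. Therefore

$$w_a(z)\le Q(z)=\prod_JQ_J .$$

The product is over junctions. If the arcs entering $J$ are left $i'$ and $i''$ times, then $Q_J$ is the probability that $B_{i',i''}$ equals the number of arrivals at the corresponding outgoing arc. This bound is in the spirit of Whittle's formula for transition counts [14].

*The case $\lambda_*\to0$.* The switches are independent, so the probability of the route taken is typically $e^{-ih+o(m)}$. This is a lower bound for $w_a(z_i)$.

A junction passed exactly once contributes the probability of that step to $Q$, and all other factors are at most one. By (6), the expected number of steps at exceptional junctions is $o(m)$. Also by (6), the chain returns to any other junction within $2m$ steps with probability $o(1)$. So only $o(m)$ steps occur at repeated junctions, and typically $Q(z_i)\le e^{-ih+o(m)}$. These estimates are uniform in $a$, and $kg(i/d)\sim ih$.

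In the remaining cases, start from a uniform arc and make the steps at rate one, for a time $\tau\in[m/4,3m]$. Put $\lambda=\tau/d$. We claim that

$$-\log Q=kg(\lambda)+o(k)\quad\text{in probability.}\tag{8}$$

*Proof of (8) when $\lambda\asymp1$.* Take two non-exceptional junctions, neither reachable from the other within $R$ steps. If $R$ grows slowly enough, almost all pairs are of this kind. For an arc $j$ leaving one of them and an arc $j'$ entering one of them, (5) and the absence of short routes give

$$\int_0^\infty|p_u(j,j')-1/d|\,du\to0 .$$

Consider the counts of the eight possible transitions at the two junctions. Their factorial moments are integrals, over ordered times, of products of $1/d$, transition probabilities, and such terms $p_u(j,j')$. They are therefore asymptotic to those of independent Poisson variables, with means $\lambda\beta$ or $\lambda(1-\beta)$.

For arbitrary junctions the last integral is at most $1/\gamma$, so all moments of the counts are bounded. Also, $0\le-\log Q_J\le C(i'+i'')$. Thus $-k^{-1}\log Q$ has mean $g(\lambda)+o(1)$ and variance $o(1)$.

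*Proof of (8) when $\lambda\to\infty$.* The second factorial moment and (5) show that $i'$ and $i''$ have mean $\lambda$ and variance $O(\lambda)$. Let $S',S''$ be the centered partial sums of the two decision sequences at $J$. The observed value of $B_{i',i''}$ differs from its mean by $y=S''(i'')-S'(i')$. By the local limit theorem and Kolmogorov's inequality,

$$-\log Q_J-\tfrac12\log\big(4\pi\beta(1-\beta)\lambda\big)-\frac{(S''(\lfloor\lambda\rfloor)-S'(\lfloor\lambda\rfloor))^2}{4\beta(1-\beta)\lambda}\to0\tag{9}$$

in probability. To get convergence in $L^1$, use the standard estimate for Bernoulli sums

$$\big|\log Q_J+\tfrac12\log(1+i'+i'')\big|\le C\big(1+y^2/(1+i'+i'')\big).$$

On the event $i',i''\in[\lambda/2,2\lambda]$, Doob's inequality bounds (9) in $L^2$. The complement has probability $O(1/\lambda)$. On its part where $i'+i''\le\lambda^3$, Doob's inequality on dyadic blocks bounds the $L^2$ norm of (9) by $C\log\lambda$. Where $i'+i''>\lambda^3$, the bound $-\log Q_J\le C(i'+i'')$ gives an $L^1$ contribution $o(1)$.

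The fractions in (9) are independent for different junctions. They have mean $\frac12+o(1)$ and bounded variance. Summing and using (1) proves (8).

Integrating over $\tau$ shows that (8) holds after exactly $i$ steps, with $\lambda=i/d$, for all but $o(m)$ of the $i\in[m/2,2m]$.

*Comparison of $w_a$ with $Q$.* MacMahon's master theorem [15] states that

$$\sum_NQ(N,N)y^{|N|}=1/\det(I-yU),\qquad 0<y<1.$$

The eigenvalues $\zeta\ne1$ of $U$ satisfy $|\zeta|\le1$ and $\operatorname{Re}\zeta\le1-\gamma$. Hence the series

$$\log(1-\zeta)=\log2-\sum_{i\ge1}\frac1i\Big(\frac{1+\zeta}2\Big)^i$$

converges uniformly on them. There are few exceptional junctions, so $\operatorname{tr}U^i=o(d)$ for each fixed $i\ge1$. It follows that $\sum_{\zeta\ne1}\log(1-\zeta)=o(d)$. For $y=1-1/m$ we obtain $\det(I-yU)=e^{o(k)}/m$.

For each $j$, fix a route from $j$ to $a$ with $O(\log d)$ steps and count vector $N^j$. Coefficients of products of positive polynomials are supermultiplicative, so for $z=(N,j)$,

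$$Q(N+N^j,N+N^j)\ge d^{-C}Q(z).$$

Summing gives $\sum_{|N|\le2m}Q(z)\le me^{o(k)}$. The records with $w_a(z)\le e^{-\eta k/2}Q(z)$ therefore have total weight $o(m)$. Together with (8), this proves the proposition. ∎

We also need to know that records of small weight do not accumulate on one arc.

**Lemma 5.** *Let $k\ge m^{3/4}$ and $\Theta=\exp(m^{1/8})$. With high probability over $M$, the following holds for all $a,j$. The records $(N,j)$ with $|N|\le2m$ and $w_a\le n^{-\delta/3}/d$ have total weight at most $\Theta/d$.*

*Proof.* The claim is trivial if $d\le\Theta/(3m)$. Otherwise $m\asymp\log n$, and $d$ exceeds every power of $m$.

Fix $a,j$, and call the total weight $F$. Run $n_0=\lceil m^{9/10}\rceil$ routes from $a$, independently given $M$, each with a uniform number of steps in $\{0,\dots,2m\}$. A route *succeeds* if its record is counted in $F$. All of them succeed with probability $\mathbb E(F/(2m+1))^{n_0}$.

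Reveal a chord when one of its ends is first reached. Maintain a subgraph $H'$ of $H$, consisting initially of the $2mn_0+1$ arcs starting at $a$. At each revelation, add the chord and the segment of $2mn_0+1$ arcs starting at its other end. All the routes stay in $H'$.

A revelation is *bad* if the new segment meets $H'$ or the vertex $j$. This has conditional probability at most $m^C/d$. A bad revelation raises the cycle rank of $H'$ by at most two, and other revelations leave it unchanged. The probability of at least $n_0$ bad revelations is at most $(m^C/d)^{n_0}$.

Suppose that fewer than $n_0$ have occurred when a route begins. This route makes a bad revelation with probability at most $m^C/d$. If it makes none but crosses a new chord, it enters a pendant tree that avoids $j$, and it cannot return. So in the absence of a bad revelation, a successful route stays in the old $H'$.

There its record is determined by the net crossing numbers of the edges outside a spanning tree. This leaves at most $(4m+1)^{2n_0}=n^{o(1)}$ records. Whatever the rest of $M$ is, those counted in $F$ have total weight at most $n^{o(1)-\delta/3}/d$.

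Thus each such route succeeds with conditional probability at most $m^C/d$, and $\mathbb EF^{n_0}\le(m^C/d)^{n_0}$. Markov's inequality gives

$$\mathbb P(F>\Theta/d)\le\exp(-cm^{41/40})=o(d^{-2}).$$

A union bound finishes the proof. ∎

From now on $M$ also has the property in Lemma 5.

## VI. Mixing of an idealized flow

Let $\Gamma$ be the disjoint union of the intervals $[0,\ell_j)$, with normalized Lebesgue measure $\pi_\Gamma$. The *flow* $Y$ follows the arc chain at unit speed:

$$Y_s=(A_i,\,s-T_i)\qquad\text{for } T_i\le s<T_{i+1}.$$

It is a Markov process that preserves $\pi_\Gamma$. Let $G$ be an independent standard Gaussian, and set $Y_s=Y_0$ for $s<0$. Let $V_a(s)$ be the total variation distance between the law of $Y_{s+\sigma G}$ and $\pi_\Gamma$, when $A_0=a$. For fixed $\sigma$ and $s\asymp m$, it is non-increasing in $s$, up to $o(1)$.

**Proposition 6.** *Fix $\varepsilon\in(0,1/10)$, and let $\sigma$ be deterministic. If $e_a\to0$, then in probability over the lengths,*

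$$V_a((1-3\varepsilon)m)\to1,\qquad V_a((1+5\varepsilon)m)\to0 .$$

*Proof.* Let $\varphi$ be the density of $\sigma G$, and put

$$\rho_j=\sum_Nw_a(N,j)\,\delta_{\langle N,\ell\rangle}.$$

Ignoring negative times, $Y_{s+\sigma G}$ has density $(\rho_j*\varphi)(s-u)$ at $(j,u)$.

Call a record *heavy* if $m/2\le|N|\le(1-\varepsilon)m$ and $w_a\ge e^\omega\sigma/d$. Call it *light* if $(1+\varepsilon)m\le|N|\le2m$ and $w_a\le e^{-\omega}\sigma/d$. By (3), (4) and Proposition 4, we can choose $\omega\to\infty$ so that the other records in these two ranges have total weight $o(m)$. These classes do not depend on the lengths.

We will average $s$ over an interval of length $\varepsilon m$. A record $(N,j)$ contributes mass at most $\ell_jw_a(N,j)/(\varepsilon m)$ to such an average. Records of total weight $o(m)$ can therefore be discarded. By (7), so can records with $|N|$ outside the relevant range.

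*Lower bound.* Let $s\in[(1-3\varepsilon)m,(1-2\varepsilon)m]$. Let $E_s$ consist of the points $(j,u)$ for which some heavy record $(N,j)$ satisfies

$$|s-u-\langle N,\ell\rangle|\le e^{\omega/2}\sigma.$$

On average over $s$, the point $Y_{s+\sigma G}$ lies in $E_s$ with probability $1-o(1)$. There are at most $me^{-\omega}d/\sigma$ heavy records, so

$$\mathbb E\int|E_s|\,ds\le2e^{-\omega/2}md .$$

The average of $\pi_\Gamma(E_s)$ thus tends to zero. Monotonicity gives the first claim.

*Upper bound.* Let $s\in[(1+4\varepsilon)m,(1+5\varepsilon)m]$. We use the following parameters.

| Case | $\Theta$ | $W$ | $b$ | $n_1$ |
|---|---|---|---|---|
| $k\ge m^{3/4}$ | $\exp(m^{1/8})$ | $m^{1/6}$ | $0$ | $\lceil m^{1/2}\rceil$ |
| $k<m^{3/4}$ | $m^3$ | $\log^2m$ | $m^{\delta/100}$ | $\lceil k^{1/2}\rceil$ |

The light records ending at any one arc have total weight at most $\Theta/d$. This is Lemma 5 in the first case, and it is trivial in the second.

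Fix a smooth, even, compactly supported function $\phi$ with values in $[0,1]$, equal to one on $[-1,1]$. Define $\chi$ by $\hat\chi(\xi)=\hat\varphi(\xi)\phi(W\xi)$. Then

$$\int\chi=1,\qquad \|\chi\|_1\le C,\qquad \|\chi'\|_1\le C/W,\qquad \int_{|x|>\varepsilon m/2}|\chi|\to0 .$$

We first prove mixing with $\chi$ in place of $\varphi$, and then compare the two kernels.

*Step 1: the coarse scale.* Put

$$F^j_s=\int_0^\infty\chi(s-u)\,\mathbb P_j(Y_u\in\cdot)\,du,\qquad F_s=\frac1d\sum_jF^j_s.$$

These signed measures have bounded norm, and they change by $o(1)$ when $s$ changes by $o(W)$. Suppose that the flow enters arc $A$ at a stopping time $T$, and that $T\le s-\varepsilon m/2$ with high probability. By the Markov property, its $\chi$-average at time $s$ is $\mathbb EF^A_{s-T}+o(1)$.

Let $\tau=\gamma^{-1}\log(\Theta m^2)$, which is $o(W)$. Start the flow from $\pi_\Gamma$, let it finish its arc, and let it make Poisson$(\tau)$ further steps. The initial arc law $\ell/\Lambda$ has Euclidean norm $O(d^{-1/2})$, and $U$ does not increase this norm. So the expected time used is $O(\tau)$, and the final arc is within $o(1)$ of uniform. By stationarity,

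$$F_{s'}=\pi_\Gamma+o(1)\qquad\text{uniformly for } s'\ge\varepsilon m.\tag{10}$$

Now start from $a$. Choose $i\in[(1+\varepsilon)m,(1+2\varepsilon)m]$ such that $z_i$ is light with probability $1-o(1)$. For integers $0\le x\le(1+3\varepsilon)m$, let $\nu_x$ be the law of $A_i$ restricted to the event that $z_i$ is light and $\lfloor T_i\rfloor=x$. By (7), these measures have total mass $1-o(1)$.

Each $\nu_x$ is bounded by $\Theta/d$. Hence $\nu_xp_\tau$ is within $\Theta e^{-\gamma\tau}=m^{-2}$ of the uniform measure of the same mass. The extra Poisson$(\tau)$ steps take time $\tau=o(W)$ on average over routes and lengths. Consequently, by (10),

$$F^a_s=\sum_x\nu_x(\mathbb Z_d)F_{s-x}+o(1)=\pi_\Gamma+o(1).$$

*Step 2: the fine scale.* Restrict $\rho_j$ to light records, and put $f_j=\rho_j*(\varphi-\chi)$. The other records can be discarded for $\chi$ just as for $\varphi$. By Cauchy–Schwarz, the distance between $F^a_s$ and the law of $Y_{s+\sigma G}$, averaged over $s$, is at most

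$$(\varepsilon m)^{-1/2}\Big(\sum_j\ell_j^2\Big)^{1/2}\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}+o(1).$$

It remains to show that $\mathbb E\sum_j\|f_j\|_2^2=o(m/d)$. By Parseval's identity and the independence of the lengths, this expectation is at most

$$\sum_j\sum_{N,N'}w_a(N,j)w_a(N',j)\int_{|\xi|\ge1/W}e^{-\sigma^2\xi^2}\prod_{j'}\big(1+\xi^2\Delta_{j'}^2\big)^{-1/2}d\xi,\tag{11}$$

where $\Delta=N-N'$ and both records are light. Call a pair with $N\ne N'$ *far* if $|\Delta_{j'}|>b$ for more than $n_1$ coordinates, and *near* otherwise.

The diagonal $N=N'$ contributes at most $Cm(e^{-\omega}\sigma/d)/\sigma=o(m/d)$.

For a far pair, the integral in (11) is at most

$$\pi\big(1+\max(b,1)^2/W^2\big)^{-(n_1-2)/2}=o(1/\Theta).$$

The products of weights sum to at most $Cm\Theta/d$, so far pairs contribute $o(m/d)$.

For a near pair, the integral is at most $C\log(1/\sigma)$. We check below that each record has at most $n^{\delta/4}$ near partners. By (4), near pairs then contribute at most

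$$Cm\,n^{\delta/4}(\sigma/d)\log(1/\sigma)=o(m/d).$$

If $k\ge m^{3/4}$, list the coordinates where $N'$ differs from $N$. Put those in the support of $N$ first, and the others in order of first visit by a route producing $N'$. Each of the latter follows an arc that is in the support of $N$ or was listed earlier. There are therefore at most $(Cm)^{2n_1}$ choices of coordinates and values. This is $n^{o(1)}$, because $m=O(\log^{4/3}n)$ in this case.

If $k<m^{3/4}$, then $\lambda_*\ge m^{1/4}/2$, and (1) and (2) give $k\log m\le5\log n$. The number of near partners is at most

$$(2b+1)^d(Cdm)^{n_1}\le n^{\delta/10+o(1)}.$$

Thus the average of $V_a(s)$ tends to zero, and monotonicity gives the second claim. ∎

## VII. Back to the cycle

Call arc $j$ *short* if $\ell_j\le n^{-\delta/2}$. Every other arc has at least $n^{\delta/3}$ edges. The route $(A_0,\dots,A_{2m})$ *touches* $j$ if one of its arcs shares a junction with $j$. Given $s$, the route is *clean* if it touches no short arc and $T_{2m}\ge s+1$.

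Put $D=\lceil\log^2n\rceil$ and $\kappa=p+q-v^2$. For an arc $a$ that is not short, let $x_a$ be the vertex $D$ steps after its beginning.

**Lemma 7.** *Fix chords and lengths with $\mu\sim n/d$. Let $s\asymp m$, $t=\lfloor\mu s/v\rfloor$ and $\sigma=\sqrt{\kappa sd/(vn)}$. Uniformly over arcs $a$ that are not short,*

$$\Big|\,\|P^t(x_a,\cdot)-\pi\|_{\rm TV}-V_a(s)\Big|\le C\,\mathbb P_a(\text{the route is not clean})+o(1).$$

*Proof.* Drive the chain by independent instructions: forward, backward, flip and idle, with probabilities $p,q,\alpha$ and $1-p-q-\alpha$. A flip crosses the chord if there is one, and otherwise does nothing.

Delete the idle instructions. Call the resulting chain $X'$, and let $S$ be its number of forward steps minus its number of backward steps. The position at time $t$ is $X'_B$, where $B\sim{\rm Bin}(t,p+q+\alpha)$ is independent of $X'$. With probability $1-o(1)$, the walk $S$ never falls $D$ below its running maximum during its first $n^3$ steps.

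Define a route recursively. Put $A_0=a$ and $y_1=L_a-D$. The $i$th *window* is the sequence of instructions between the first visits of $S$ to $y_i$ and to $y_i+D$. Step $i$ of the route is a switch if this window has an odd number of flips at level $y_i$. Then put $y_{i+1}=y_i+\max(L_{A_i},D)$.

By the strong Markov property, the windows are independent and identically distributed. At a given level, a flip and a final upward departure have probabilities in the ratio $\alpha:v$. The total number of flips at that level is therefore geometric, and it is odd with probability $\alpha/(2\alpha+v)=\beta$. Stopping at level $y_i+D$ changes this probability by at most $(q/p)^D$. So the first $2m$ steps of the route have law $\mathbb P_a$, up to $o(1)$.

Suppose that the route is clean and that no fall of size $D$ occurs. Then the chain meets only one junction during each window. Outside the windows, $X'_u$ is the vertex at distance $S_u$ from $x_a$ along the route.

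Replace the first $2m$ windows by independent copies. This gives a walk $\tilde S$ with the law of $S$, independent of these $2m$ steps of the route. With high probability, all these windows, old and new, last at most $CD$ steps. Apart from $O(mD)$ times, the two walks then agree under a bijection of times that moves each time by $O(mD)$.

The probabilities of $B$ are $O(t^{-1/2})$, and consecutive ones differ by $O(1/t)$. All but $o(1)$ of their mass lies in an interval of length $\sqrt t\log n$. We may therefore replace $X'_B$ by the vertex at distance $\tilde S_B$ along the route, at a cost

$$O(mD\log n/\sqrt t)+o(1)=o(1).$$

Here we used $mD=n^{o(1)}$ and $t\ge cn^\delta$. The margin in $T_{2m}\ge s+1$ ensures that later steps of the route do not matter, because $\mu\gg\sqrt t\log n$.

Finally, spread each vertex uniformly over an interval of length $1/\mu$. This preserves total variation distances, and takes $\pi$ to within $O(d/n)$ of $\pi_\Gamma$. By the local limit theorem, it takes $\tilde S_B/\mu$ to within $o(1)$ of $s+\sigma G$ in total variation. The starting offset and the rounding of the lengths shift distances by $O(D+m)=o(\sqrt t)$ edges, which costs another $o(1)$. ∎

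*Proof of Theorem 1.* We have $t_*\sim\mu(m+\log d)/v$ and $\log d=O(m)$. Fix a small $\varepsilon>0$. We show that the worst-case distance tends to one at time $(1-O(\varepsilon))t_*$, and to zero at time $(1+O(\varepsilon))t_*$.

*Lower bound.* If $\lambda_*$ does not tend to zero, then $\log d=o(m)$. Choose $a$ with $e_a\to0$, and let $s=(1-3\varepsilon)m$. The route touches a short arc with probability $O(mn^{-\delta/2})$. By (7), it is therefore clean with high probability. Proposition 6 and Lemma 7 give the claim.

If $\lambda_*\to0$, let $a$ be the longest arc, and let $s=\ell_a+(1-3\varepsilon)m$. Given $a$ and $\ell_a$, the other lengths are independent exponentials conditioned to be smaller than $\ell_a$. Put $i=(1-\varepsilon)m$. The proof of (7) shows that with high probability $T_i\ge s+1$ and the route is clean.

With high probability, the first $i$ steps form a route of probability at least $e^{-(1-\varepsilon/2)hm}$. Each such route occupies a set of measure at most $2m\sigma$ during the times within $m\sigma$ of $s$. So $Y_{s+\sigma G}$ is concentrated on a set of measure at most

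$$2m\sigma\, e^{(1-\varepsilon/2)hm}.$$

This is $o(d)$, because $hm\sim\log(d/\sigma)$ by (1) and (4). Hence $V_a(s)\to1$, and Lemma 7 gives the claim.

*Upper bound.* Put $s=(1+5\varepsilon)m$, and take $t,\sigma$ as in Lemma 7. Let $f^a$ be the density of $Y_{s+\sigma G}$ from arc $a$, restricted to the event that the route is clean and $|\sigma G|\le1$. Define

$$\psi_a=1-\int_\Gamma\min(f^a,1/d).$$

This bounds the probability that the route is not clean, and $V_a(s)\le\psi_a+|\Lambda/d-1|$. By Lemma 7,

$$\|P^t(x_a,\cdot)-\pi\|_{\rm TV}\le C\psi_a+o(1).\tag{12}$$

By Propositions 4 and 6, the expectations $\mathbb E\psi_a$ over the lengths have average tending to zero. If $\lambda_*\to0$, their maximum tends to zero.

Start the chain anywhere. Let $r=\lceil(\log\log n)^2\rceil$, and stop the chain at its $(r+1)$st visit to an endpoint. We bound the duration of this initial phase and then examine where it ends.

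*Duration.* With high probability, every walk in $H$ with at most $r+2$ steps has distinct arcs of total $\ell$-length at most $\log d+\varepsilon m$. Indeed, the union bound gives

$$d\,3^{r+2}e^{-\log d-\varepsilon m}(Cm)^{r+1}\to0.$$

By Lemma 3, with high probability every arc on a cycle of $H$ of length at most $r+2$ has $\ell_j\le r^2$. Only such arcs can have net crossing number above one in such a walk.

During the initial phase, the net clockwise displacement is therefore at most $\mu(\log d+\varepsilon m+O(r^3))$, and $r^3=o(m)$. This displacement is a random walk with drift $v$. So the phase ends by time $\mu(\log d+2\varepsilon m)/v$ with probability $1-o(1)$, uniformly in the starting point.

*Final position.* Let $K$ be the transition matrix of the chain watched at endpoints. By the gambler's ruin formula, a step of $K$ crosses arc $j$ forward, respectively backward, with probabilities

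$$\frac v{1-(q/p)^{L_j}},\qquad \frac{v(q/p)^{L_j}}{1-(q/p)^{L_j}}.$$

It crosses the chord with probability $\alpha$, and holds with probability at least $1-p-q-\alpha$. For any lengths in $\{1,2,\dots,\infty\}$, these rules define a lazy doubly stochastic matrix whose Dirichlet form dominates a multiple of that of $H$. Hence

$$|K^r(e,e')-1/d|\le e^{-cr}.$$

We claim that, in probability,

$$\max_e\sum_{e'}K^r(e,e')\,(\psi_{e'}+\psi_{Me'})\to0.\tag{13}$$

If $k<\log^6n$, then $K^r(e,\cdot)$ is within $o(1)$ of uniform, and (13) follows.

Suppose that $k\ge\log^6n$, so that $\lambda_*\to0$ and $m\asymp\log n$. By a union bound, with high probability each ball of radius $r+1$ in $H$ contains at most $\lceil5/\delta\rceil$ short arcs. Consider all versions of $K$ in which at most $\lceil5/\delta\rceil$ arcs have lengths in $\{1,\dots,n\}$ and all other lengths are infinite. The rows of their $r$th powers form a family of at most $n^C$ distributions $\nu$. This family does not depend on the actual lengths, and each actual row $K^r(e,\cdot)$ is within $o(1)$ of one of its members.

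Fix such a $\nu$, and put $\Psi=\sum_e\nu(e)(\psi_e+\psi_{Me})$. Then $\mathbb E\Psi=o(1)$, uniformly in $\nu$. Changing $\ell_j$ affects only the routes that touch $j$. It therefore changes $\psi_a$ by at most the probability of touching $j$.

Since $U$ is doubly stochastic, the resulting bounds $c_j$ for $\Psi$ satisfy

$$c_j\le Cm\|\nu\|_\infty,\qquad \sum_jc_j\le Cm,\qquad\text{so}\qquad \sum_jc_j^2\le C\log^{-4}n .$$

McDiarmid's inequality [16] states that $\mathbb P(\Psi\ge\mathbb E\Psi+\eta)\le\exp(-2\eta^2/\sum_jc_j^2)$. A union bound over the family proves (13).

Suppose that the initial phase ends at $e$. If an arc at its junction is short, then $\psi_e=1$. Otherwise the chain reaches $x_e$ or $x_{Me}$ within $D^2$ further steps, with probability $1-o(1)$. Apply the strong Markov property, the monotonicity of the distance to $\pi$, and (12) and (13). The worst-case distance tends to zero by time

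$$\mu(\log d+2\varepsilon m)/v+D^2+t\le(1+8\varepsilon)t_* .$$

This completes the proof. ∎

*Proof of Corollary 2.* The first claim follows from Theorem 1. The longest arc has length $L\asymp t_0=o(n)$. Any chain started at its midpoint stays in it for $L/2-1$ steps, which gives the second claim.

For a reversible chain, take the function equal to the distance from the ends on this arc, and zero elsewhere. Its variance has order $L^3/n$, and its Dirichlet form is $O(L/n)$. The relaxation time is thus at least $cL^2$. For reversible chains this implies $t_{\rm mix}(1/4)\ge cL^2$. ∎

## VIII. Conclusions

For $k\to\infty$ random chords with $k\le n^{1-\delta}$, the highway proposed in [1] has an explicit asymptotic mixing time and exhibits cutoff. The behavior changes at $k\asymp\log n$. Below this scale, the chain repeats arcs many times, and most of the randomness of its choices is lost. Above it, almost every choice contributes its full entropy. For polynomially many chords, no other choice of transition probabilities with uniform stationary distribution improves on the drift by more than a constant factor.

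We have not determined the width of the cutoff window, and we have not treated $k=n^{1-o(1)}$.
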